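\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hmin}{H_{\mathrm{min}}}
\newcommand{\Hcv}{H_{\mathrm{CV}}}
\DeclareMathOperator{\ran}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
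\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\title[A Threshold for Strong Optimal Controls]{A Sharp Threshold for the Existence of Strong Optimal Controls under Lifted Partial Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study when the differentiable solution of a stationary Hamilton--Jacobi--Bellman (HJB) equation in a Hilbert space yields a strong optimal control, that is, one adapted to the driving noise. The dynamics are linear with additive noise, the controls are bounded, the control cost is strongly convex, and the state cost is bounded and $\alpha$-H\"older. We assume lifted partial smoothing with exponent $\gamma<1$ in the control directions, and with exponent $\theta$ on a Hilbert space containing all directions reached by the control. If $\gamma+\theta(1-\alpha)<3/2$, there is a unique strong optimal control for every discount rate. For all $\theta>\gamma\geq1/2$, we exhibit a system on which existence can fail whenever $\gamma+\theta(1-\alpha)>3/2$. For the stochastic wave equation with at least two forced modes and quadratic control cost, the threshold is $\alpha=1/3$. Below it, for each discount rate, there is a cost for which no strong control is optimal from any initial state, although the HJB equation is well posed. The borderline case is left open.
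\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the last step of the dynamic programming approach to infinite-horizon stochastic control in Hilbert spaces: the passage from a solution $v$ of the Hamilton--Jacobi--Bellman (HJB) equation to an optimal control. The derivative of $v$ in the control directions defines a feedback map $b$. A control is optimal exactly when it is given by $b$ along a solution of the closed-loop equation
\begin{equation}\label{eq:cl}
\dd X_t=\big(AX_t+Bb(X_t)\big)\dd t+G\dd W_t,\qquad X_0=x.
\end{equation}
This is the main reason for seeking differentiable solutions, cf.\ \cite{FGS}.

The partial smoothing method of Gozzi and Masiero \cite{GM17,GM23} produces such solutions for degenerate noise and unbounded control operators. Its lifted version \cite{GM25} admits state-dependent costs. Bolli and Gozzi \cite{BG} treat the stationary equation for large discount rates, with controls adapted to the filtration of $W$, and give a verification theorem and a feedback synthesis. Bolli and Fuchs \cite{BF} solve the equation for every discount rate and every bounded, uniformly continuous, liftable cost. At this level of generality, $b$ need not be Lipschitz. It is then unclear whether there is an optimal control that is \emph{strong}, i.e., adapted to $W$.

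We show that the answer is governed by a second smoothing exponent. The exponent $\gamma<1$ of \cite{GM25,BG,BF} measures smoothing in the directions $Bk$ in which the control acts instantaneously. The second exponent $\theta$ measures smoothing in the directions $e^{tA}Bk$ that it reaches later, see Hypothesis \ref{hyp:main}. For a bounded convex control set, a strongly convex control cost and a bounded $\alpha$-H\"older state cost, the criterion is
\begin{equation}\label{eq:crit}
\gamma+\theta(1-\alpha)<\tfrac32 .
\end{equation}
Our contributions are the following.
\begin{enumerate}[(a)]
\item Under \eqref{eq:crit}, there is a unique strong optimal control for every discount rate and initial state (Theorem \ref{thm:exist}). This covers Neumann boundary control of the one-dimensional heat equation with space-time white noise and any bounded Borel cost.
\item For every $\gamma\in[1/2,1)$ and $\theta>\gamma$, the criterion is sharp up to the case of equality (Theorem \ref{thm:non} and Corollary \ref{cor:all}). It is also sharp for every finite-dimensional system with $\ran B\subseteq\ran G$, if costs may depend on time. The threshold is then $\alpha=(2r-1)/(2r+1)$ for a Kalman-type index $r$ (Corollary \ref{cor:fd}).
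\item For the stochastic wave equation with at least two forced modes and quadratic control cost, the threshold is $\alpha=1/3$ (Theorem \ref{thm:wave}). For each $\alpha<1/3$ and each discount rate, there is a time-independent $\alpha$-H\"older cost for which no strong control is optimal from \emph{any} initial state.
\end{enumerate}
Thus the assumptions under which \cite{BF} solves the HJB equation do not imply the existence of a strong optimal control, even for a quadratic control cost.

Heuristically, the noise blurs a reachable direction over a distance $h^\theta$ in time $h$. The cost may oscillate at that wavelength with amplitude $h^{\alpha\theta}$, which produces a feedback of size $h^{\alpha\theta+1-\gamma}$. In unit time, $1/h$ incoherent kicks displace the state by $h^{\alpha\theta+3/2-\gamma}$. Condition \eqref{eq:crit} says that this is less than one wavelength.

The existence proof belongs to the theory of regularization by noise \cite{Zv,Ve,DF}. It uses L\^e's stochastic sewing argument \cite{Le}, and the H\"older exponent $1-1/(2\theta)$ that $b$ has to exceed is that of \cite{CG}. For kinetic and wave equations, strong well-posedness with drifts of exponent above $2/3$ is due to \cite{CdR,MP}; see \cite{Kin} for the exponent $1/2$ in a narrower class of kinetic drifts. The existence half of (c) is therefore close to known results.

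The main novelty is nonexistence. For path-dependent costs, the link between attainment of the infimum and strong solvability is known \cite{Us}, and strong solvability can fail \cite{Ts}. We are not aware of an earlier fully observed Markovian example with additive noise and quadratic control cost. The closest work is by Hess-Childs and Rowan \cite{HR}, who disprove pathwise uniqueness using a cascade of random divergence-free shear flows and a central limit effect. We take this mechanism from them. However, an optimal feedback cannot be prescribed freely. It must be a gradient $-\nabla^Bv$, and the generator applied to $v$ must be as regular as the cost. We meet both constraints with waves that have two frequencies. The control responds to the lower one, while the higher one detects earlier displacements. Both are evaluated along the free trajectory $t\mapsto e^{tA}x$ that underlies the lifting, which cancels the transport part of the generator.

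We do not treat equality in \eqref{eq:crit}, nor control costs that are not strongly convex. The costs in the counterexamples depend on the discount rate.

Section \ref{sec:setup} states the control problem. Section \ref{sec:smooth} introduces the two exponents and identifies the optimal feedback. Section \ref{sec:main} contains the main theorems and their proofs, and Section \ref{sec:app} the applications.

\section{Preliminaries and Setup}\label{sec:setup}

Let $H$, $K$ and $\Xi$ be real separable Hilbert spaces. Here $H$ plays the role of the extended space $\overline H$ of \cite{BF}, so that boundary control operators are bounded with values in $H$. For $B\in\cL(K,H)$, we write $\nabla^Bf(x)\in K$ for the Fr\'echet derivative of $k\mapsto f(x+Bk)$ at $0$. The constant $C$ may change from line to line.

\subsection{Setup of the Control Problem}

Let $A$ generate a strongly continuous semigroup on $H$. Let $B\in\cL(K,H)$ and $G\in\cL(\Xi,H)$, and suppose that $\int_0^te^{sA}GG^*e^{sA^*}\dd s$ is trace class for $t>0$. Let $W$ be a cylindrical Wiener process in $\Xi$ on a filtered space $(\Omega,\cF,(\cF_t),\bP)$ with the usual conditions. Fix a nonempty, closed, bounded and convex set $U\subseteq K$.

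A \emph{control} is a progressively measurable $U$-valued process $u$. It is \emph{strong} if it is progressively measurable for the augmented filtration of $W$. The corresponding state is
\[
X_t=Z_t+\int_0^te^{(t-s)A}Bu_s\dd s,\qquad Z_t=e^{tA}x+\int_0^te^{(t-s)A}G\dd W_s .
\]
Equation \eqref{eq:cl} is understood in this mild sense. We set $P_tf(x)=\bE f(Z_t)$ and $T_\lambda f=\int_0^\infty e^{-\lambda t}P_tf\dd t$, and we write $\cA=\ip{Ax}{\nabla}+\frac12\operatorname{Tr}(GG^*\nabla^2)$.

Let $\ell_0\colon H\to\bR$ be bounded and Borel, and let $\ell_1\colon U\to\bR$ be bounded, continuous and strongly convex. For $\lambda>0$, put
\[
J(x;u)=\bE\int_0^\infty e^{-\lambda t}\big[\ell_0(X_t)+\ell_1(u_t)\big]\dd t,\qquad V(x)=\inf_{u\text{ strong}}J(x;u).
\]
A control is \emph{optimal} if $J(x;u)=V(x)$. We will see that larger filtrations do not lower the infimum.

The function $\Hcv(p;u)=\ip pu+\ell_1(u)$ has a unique minimizer $\Gamma(p)\in U$. The map $\Gamma$ is Lipschitz by strong convexity, and $\Hmin(p)=\Hcv(p;\Gamma(p))$ is Lipschitz because $U$ is bounded. By the \emph{quadratic case} we mean that $U$ is the closed unit ball and $\ell_1(u)=\frac12|u|^2$. Then $\Gamma(p)=-p$ and $\Hmin(p)=-\frac12|p|^2$ for $|p|\le1$.

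\section{Lifted Smoothing along Reachable Directions}\label{sec:smooth}

\subsection{The Two Exponents}

As in \cite{GM25,BF}, let $\cP$ be a selection operator such that $\cP e^{tA}$ extends to a bounded operator on $H$ for $t>0$. The lifting of $x$ is the path $\Upsilon x=(\cP e^{tA}x)_{t>0}$. The subspace $\cN=\ker\Upsilon$ is closed and invariant under the semigroup. We write $\cS$ for the space of bounded Borel functions that are \emph{liftable}, i.e., that depend on $x$ only through $\Upsilon x$. Equivalently, they are invariant under translations by $\cN$. For $\cP=I$ this is no restriction.

For $h\in H$, let $\Lambda(t)h$ be the element $\zeta\in L^2(0,t;\Xi)$ of least norm such that
\[
e^{tA}h-\int_0^te^{(t-s)A}G\zeta(s)\dd s\in\cN,
\]
if one exists. Its norm is nonincreasing in $t$. For $f\in\cS$, the Cameron--Martin theorem gives
\begin{equation}\label{eq:CM}
\partial_hP_tf(x)=\bE\Big[f(Z_t)\int_0^t\ip{\Lambda(t)h}{\mathrm dW}\Big],\qquad|\partial_hP_tf(x)|\le|\Lambda(t)h|\,\|f\|_\infty ,
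\end{equation}
cf.\ \cite[Proposition 2.21]{GM25}. The following hypothesis is in force in Sections \ref{sec:smooth} and \ref{sec:main}.

\begin{hypothesis}\label{hyp:main}
There is a separable Hilbert space $\cR$, continuously embedded in $H$, on which $e^{tA}$ restricts to a strongly continuous semigroup. There are $\gamma\in(0,1)$, $\theta>0$ and $\eta\in[0,1/2)$ such that, for $0<t\le1$, $k\in K$ and $h\in\cR$,
\begin{enumerate}[(i)]
\item $|\Lambda(t)Bk|\le Ct^{-\gamma}|k|$,
\item $|e^{tA}Bk|_\cR\le Ct^{-\eta}|k|$ and $|\Lambda(t)h|\le Ct^{-\theta}|h|_\cR$.
\end{enumerate}
\end{hypothesis}

Part (i) is the lifted smoothing hypothesis of \cite{GM25,BG,BF} in minimum energy form. By part (ii), two states with the same initial point and the same noise differ by an element of $\cR$.

For $\sigma\in[0,1]$, let $\cS^\sigma$ be the space of $f\in\cS$ for which
\[
\|f\|_\sigma=\|f\|_\infty+[f]_\sigma<\infty,\qquad[f]_\sigma=\sup_{x\in H,\ 0\ne h\in\cR}\frac{|f(x+h)-f(x)|}{|h|_\cR^\sigma}.
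\]
Thus $\cS^0=\cS$, and $\cS^\sigma$ contains all liftable functions that are bounded and $\sigma$-H\"older on $H$. We use the same notation for $K$-valued functions.

\subsection{First Properties}

\begin{lemma}\label{lem:holder}
There is $\omega\ge0$ such that, for $0\le\sigma\le\sigma'\le1$ and $t>0$,
\[
\|P_tf\|_{\sigma'}\le Ce^{\omega t}t^{-\theta(\sigma'-\sigma)}\|f\|_\sigma,\qquad
\|\nabla^BP_tf\|_{\sigma'}\le Ce^{\omega t}t^{-\gamma-\theta(\sigma'-\sigma)}\|f\|_\sigma .
\]
\end{lemma}

\begin{proof}
In this proof, $C$ may grow exponentially in $t$. Translating $P_tf$ by $h$ amounts to translating $f$ by $e^{tA}h$. Together with \eqref{eq:CM}, this gives both estimates for $\sigma'=\sigma$.

Let $|h|_\cR=1$ and $f_\eps(x)=\eps^{-1}\int_0^\eps f(x+re^{tA}h)\dd r$. Then $\|f-f_\eps\|_\infty\le C\eps^\sigma[f]_\sigma$, and $r\mapsto f_\eps(x+re^{tA}h)$ is Lipschitz with constant $C\eps^{\sigma-1}[f]_\sigma$. Applying \eqref{eq:CM} to $f-f_\eps$, we find
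\[
|P_tf(x+rh)-P_tf(x)|\le C|r|\big(\eps^{\sigma-1}+t^{-\theta}\eps^\sigma\big)[f]_\sigma .
\]
The choice $\eps=t^\theta$ proves the first estimate for $\sigma'=1$, and geometric means give the intermediate values. The second estimate follows from $\nabla^BP_tf=\nabla^BP_{t/2}(P_{t/2}f)$.
\end{proof}

\begin{lemma}\label{lem:dynkin}
For every control $u$, $f\in\cS$ and $0\le s<T$,
\[
\bE[f(X_T)\,|\,\cF_s]=P_{T-s}f(X_s)+\bE\Big[\int_s^T\ip{\nabla^BP_{T-r}f(X_r)}{u_r}\dd r\,\Big|\,\cF_s\Big].
\]
\end{lemma}

\begin{proof}
For $f=e^{i\ip\xi\cdot}$ with $\xi\in\cN^\perp$, we have
\[
P_{T-r}f(X_r)=\exp\Big(i\ip{\xi}{e^{(T-r)A}X_r}-\tfrac12\int_0^{T-r}|G^*e^{tA^*}\xi|^2\dd t\Big).
\]
The process $\ip\xi{e^{(T-r)A}X_r}$ has differential $\ip\xi{e^{(T-r)A}(Bu_r\dd r+G\dd W_r)}$, so It\^o's formula proves the claim for such $f$. By \eqref{eq:CM} and $\gamma<1$, the identity is stable under bounded pointwise limits of $f$. The functional monotone class theorem extends it to $\cS$.
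\end{proof}

\subsection{The HJB Equation and its Feedback Map}

A \emph{mild solution} of $\lambda v=\cA v+\ell_0+\Hmin(\nabla^Bv)$ is a function $v\in\cS$ with bounded $B$-derivative such that $v=T_\lambda[\ell_0+\Hmin(\nabla^Bv)]$. For uniformly continuous costs, existence and uniqueness are the main result of \cite{BF}, and a verification theorem is in \cite{BG}. We include a proof because we also need Borel costs and H\"older estimates.

\begin{proposition}\label{prop:hjb}
Let $\lambda>0$, $\alpha\in[0,1]$ and $\ell_0\in\cS^\alpha$. Then $V$ is the unique mild solution. The feedback $b=\Gamma(\nabla^BV)$ belongs to $\cS^\beta$ for all $\beta\in[0,1]$ with $\beta<\alpha+(1-\gamma)/\theta$. On any filtered space, $J(x;u)\ge V(x)$, with equality if and only if $u_t=b(X_t)$ holds $\mathrm dt\otimes\bP$-a.e.
\end{proposition}

\begin{proof}
\textbf{Step 1: Regularity.} Let $v$ be a mild solution and $\mu>\omega$. By the resolvent identity, $v=T_\mu f$ with $f=\ell_0+\Hmin(\nabla^Bv)+(\mu-\lambda)v$. Suppose that $f\in\cS^\sigma$. Lemma \ref{lem:holder} gives $v,\nabla^Bv\in\cS^{\sigma'}$ whenever $\sigma'\le1$ and $\sigma'<\sigma+(1-\gamma)/\theta$, and hence $f\in\cS^{\alpha\wedge\sigma'}$. Starting from $\sigma=0$, finitely many iterations give the stated regularity for $\nabla^Bv$ and $b=\Gamma(\nabla^Bv)$.

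\textbf{Step 2: Verification.} Apply Lemma \ref{lem:dynkin} with $s=0$ to $\ell_0+\Hmin(\nabla^Bv)$ and integrate against $e^{-\lambda T}\dd T$. Fubini's theorem yields
\begin{equation}\label{eq:fund}
J(x;u)=v(x)+\bE\int_0^\infty e^{-\lambda t}\big[\Hcv(\nabla^Bv(X_t);u_t)-\Hmin(\nabla^Bv(X_t))\big]\dd t .
\end{equation}
The integrand is nonnegative and vanishes exactly when $u_t=b(X_t)$. For $0<\tau\le1$, define a strong control recursively by
\[
u^\tau_t=b(\widehat X_t),\qquad\widehat X_t=Z_t+\int_0^{(t-\tau)^+}e^{(t-s)A}Bu^\tau_s\dd s .
\]
Its state $X^\tau$ satisfies $|X^\tau_t-\widehat X_t|_\cR\le C\tau^{1-\eta}$. By Step 1, for some $\beta>0$,
\begin{equation}\label{eq:delay}
|\nabla^Bv(\widehat X_t)-\nabla^Bv(X^\tau_t)|+|u^\tau_t-b(X^\tau_t)|\le C\tau^{(1-\eta)\beta}.
\end{equation}
Since $U$ is bounded, the bracket in \eqref{eq:fund} for $u^\tau$ tends to $0$ uniformly. Hence $v=V$.

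\textbf{Step 3: Existence.} Take $\mu>\lambda$ large. For every $\ell\in\cS$, the map $w\mapsto\nabla^BT_\mu[\ell+\Hmin(w)]$ is then a contraction in the supremum norm, by \eqref{eq:CM}. This gives a mild solution $R(\mu)\ell$ for the discount rate $\mu$. It is a value function by Step 2, so $\|R(\mu)\ell-R(\mu)\ell'\|_\infty\le\mu^{-1}\|\ell-\ell'\|_\infty$. Therefore $v\mapsto R(\mu)(\ell_0+(\mu-\lambda)v)$ has a fixed point in $\cS$. By the resolvent identity, it is a mild solution for the rate $\lambda$.
\end{proof}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:exist}
Assume Hypothesis \ref{hyp:main}. Let $\alpha\in[0,1]$ satisfy $\gamma+\theta(1-\alpha)<3/2$ and let $\ell_0\in\cS^\alpha$. Then, for every $\lambda>0$ and $x\in H$, there is a strong optimal control. On any filtered space it is the only optimal control, up to $\mathrm dt\otimes\bP$-null sets.
\end{theorem}

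A converse requires that the noise smooths no better than $\gamma$ and $\theta$ indicate. We express this in dual form, through linear functionals that carry little noise.

\begin{hypothesis}\label{hyp:low}
We have $\cP=I$, $A$ is bounded, $G$ is Hilbert--Schmidt, $\ran B\subseteq\cR$, $\dim\cR<\infty$ and $\theta>\gamma$. There are $\phi_n,\psi_n\in H$, $n\geq1$, whose orthogonal projections $\phi,\psi$ onto $\cR$ do not depend on $n$, such that, with $h_n=2^{-n}$,
\begin{enumerate}[(i)]
\item $|G^*e^{sA^*}\phi_n|\le Ch_n^{\gamma-1/2}$ and $|G^*e^{sA^*}\psi_n|\le Ch_n^{\theta-1/2}$ for $0\le s\le h_n$,
\item $|B^*e^{sA^*}\psi|\le Cs^{\theta-\gamma}$ for $0\le s\le1$, and $s\mapsto\ip\psi{e^{sA}BB^*\phi}$ is not identically zero.
\end{enumerate}
\end{hypothesis}

To \emph{adjoin a clock} means to add a real coordinate $c$ with $\dot c=c$. For $c_0=1$, the variable $\tau=\log c$ is the elapsed time, so costs may then depend on time. Hypothesis \ref{hyp:main} is preserved, with the same space $\cR$ and the same exponents.

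\begin{theorem}\label{thm:non}
Assume Hypotheses \ref{hyp:main} and \ref{hyp:low}, consider the quadratic case, and adjoin a clock. Let $\alpha\in[0,1]$ satisfy $\gamma+\theta(1-\alpha)>3/2$. Then, for every $\lambda>0$ and $x\in H$, there is a continuous cost $\ell_0\in\cS^\alpha$ such that no strong control is optimal from $(x,1)$. An optimal control does exist on a suitable filtered space.
\end{theorem}

The proofs are in Sections \ref{sec:pf1} and \ref{sec:pf2}. In Section \ref{sec:wave} we dispense with the clock for the wave equation.

\subsection{Auxiliary Results}

We first describe the conditional laws of approximate solutions of \eqref{eq:cl}.

\begin{lemma}\label{lem:Pi}
Let $b\in\cS^\beta$ take values in $U$, where $\beta\in[0,1]$, and put $\nu=\theta(1-\beta)$. There are linear operators $\Pi_t$ on $\cS$, $0<t\le1$, with the following properties.
\begin{enumerate}[(i)]
\item If a control on any filtered space satisfies $|u_r-b(X_r)|\le\eps$ a.e., then
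\[
\big|\bE[f(X_{s+t})\,|\,\cF_s]-\Pi_tf(X_s)\big|\le C\eps\|f\|_\infty\qquad(s\ge0,\ f\in\cS).
\]
\item If $\nu<1$, then $[\Pi_tf]_1\le Ct^{-\nu}\|f\|_\beta$.
\end{enumerate}
In particular, for $\cP=I$, solutions of \eqref{eq:cl} are unique in law.
\end{lemma}

\begin{proof}
Let $L_tf=\ip b{\nabla^BP_tf}$. By Lemma \ref{lem:holder}, $L_t$ has norm at most $Ct^{-\gamma}$ on both $\cS$ and $\cS^\beta$. Define, pointwise,
\[
\Pi_tf=P_tf+\sum_{n\ge1}\int_{s_i>0,\ s_1+\dots+s_n<t}P_{t-s_1-\dots-s_n}L_{s_1}\cdots L_{s_n}f\dd s .
\]
For $0\le a<1$, Dirichlet's integral gives
\[
\int\Big(t-\sum s_i\Big)^{-a}\prod s_i^{-\gamma}\dd s=t^{n(1-\gamma)-a}\,\frac{\mathsf\Gamma(1-a)\mathsf\Gamma(1-\gamma)^n}{\mathsf\Gamma(1-a+n(1-\gamma))},
\]
where $\mathsf\Gamma$ is Euler's function. These numbers remain summable after multiplication by $C^n$. Taking $a=0$ shows that the series converges uniformly. Taking $a=\nu$ and using $[P_rf]_1\le Cr^{-\nu}\|f\|_\beta$ gives (ii).

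For (i), Lemma \ref{lem:dynkin} shows that
\[
\bE[f(X_{s+t})|\cF_s]=P_tf(X_s)+\int_0^t\bE[L_rf(X_{s+t-r})|\cF_s]\dd r+O(\eps\|f\|_\infty).
\]
Substitute this identity into itself repeatedly. By the case $a=0$, the remainder tends to $0$ and the errors sum to $O(\eps\|f\|_\infty)$. For $\eps=0$ and $\cP=I$, part (i) determines all finite-dimensional distributions.
\end{proof}

Next, we show that a strong solution forces approximations to converge in probability.

\begin{lemma}\label{lem:stab}
Let $\cP=I$, $A$ be bounded, $G$ be Hilbert--Schmidt, $\ran B\subseteq\cR$ and $\dim\cR<\infty$. Let $b^N\in\cS^1$ be continuous, $U$-valued and uniformly convergent to $b$. Let $X^N=Z+Y^N$ solve \eqref{eq:cl} with $b^N$ in place of $b$. Then \eqref{eq:cl} has a solution on some filtered space. If it has a solution adapted to $W$, then
\begin{equation}\label{eq:cauchy}
\bE\Big[1\wedge\sup_{t\le1}|Y^N_t-Y^{N-1}_t|\Big]\longrightarrow0 .
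\end{equation}
\end{lemma}

\begin{proof}
For each path of $Z$, the function $Y^N$ solves a Lipschitz ordinary differential equation in $\cR$. The $Y^N$ are equi-Lipschitz on compact time intervals, so the laws of $(Y^N,Z)$ are tight. Any limit $(Y,Z)$ satisfies $Y_t=\int_0^te^{(t-s)A}Bb(Z_s+Y_s)\dd s$. Moreover, the increments of $GW_t=Z_t-x-\int_0^tAZ_s\dd s$ are independent of the past of $(Y,Z)$. Thus $X=Z+Y$ solves \eqref{eq:cl}, after adding an independent component of $W$ in $\ker G$. The pair $(Y,Z)$ is a function of $X$, so its law is unique by Lemma \ref{lem:Pi}. Hence the whole sequence converges in law.

Suppose that some solution is adapted to $W$. By Fubini's theorem, we may freeze the component of $W$ in $\ker G$ and still have an adapted solution. The remaining component is a function of $Z$, so the limit law satisfies $Y=F(Z)$ for a Borel map $F$. Let $\operatorname{dist}$ be the truncated supremum distance in \eqref{eq:cauchy}. For continuous $F'$, convergence in law and the triangle inequality give
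\[
\limsup_N\bE\operatorname{dist}(Y^N,F(Z))\le2\,\bE\operatorname{dist}(F'(Z),F(Z)).
\]
The right-hand side can be made arbitrarily small, which proves \eqref{eq:cauchy}.
\end{proof}

We now fix the scales used in the counterexamples. Suppose that $\theta>\gamma$ and $\gamma+\theta(1-\alpha)>3/2$. Choose $\delta\in(0,1/10)$ with $3\delta<\theta-\gamma$ and $4\delta<\gamma+\theta(1-\alpha)-3/2$. Given an integer $M\ge1$, put
\begin{gather*}
h_n=2^{-n},\qquad\epsilon_n=n^{-2M-6},\qquad m_n=\lfloor\epsilon_n^3/h_n\rfloor,\qquad c_{nj}=\tfrac1n+jh_n\quad(0\le j\le m_n),\\
g_n=h_n^{-\gamma+\delta},\qquad k_n=h_n^{-\theta+2\delta},\qquad a_n=h_n^{\gamma+\theta-3/2-4\delta},\qquad\sigma_n=a_nh_n^2g_n,\qquad\Sigma_n=\sigma_n\sqrt{m_n}.
\end{gather*}
Stage $n$ will consist of $m_n$ kicks of size $\sigma_n$, produced by a cost with amplitude $a_n$ and frequencies $g_n\le k_n$. Only large $n$ are used, for which the intervals $[c_{n0},c_{nm_n}]$ are disjoint. We have
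\begin{equation}\label{eq:scales}
\sum_na_nk_n^\alpha<\infty,\qquad\Sigma_n\sim\epsilon_n^{3/2}h_n^{\theta-3\delta},\qquad ng_n\Sigma_n\le h_n^\delta,\qquad k_n\Sigma_n\sim\epsilon_n^{3/2}h_n^{-\delta}.
\end{equation}
In particular,
\begin{equation}\label{eq:rem}
\sigma_n^2g_n=O\big(\epsilon_n\sigma_nm_n^{-1/2}\big).
\end{equation}
Let the \emph{parameters} $(\vartheta_{nj},\rho_{nj})$, $1\le j\le m_n$, be independent and uniform on $[0,2\pi]\times[0,1]$, and independent of $W$. The following lemma is our form of the separation mechanism of \cite{HR}.

\begin{lemma}\label{lem:cascade}
For all large $n$, let $e_n,\xi_n,\xi_{nj}$ be uniformly bounded vectors in a Euclidean space with
\[
\ip{\xi_n}{e_n}=0,\qquad|\ip{\xi_{n-1}}{e_n}|\ge n^{-M},\qquad\xi_{nj}=\xi_n+O(\epsilon_n).
\]
Let $\Psi_{nj}(y)$ be a Borel function of $(y,\vartheta_{nj},\rho_{nj})$ such that, for $|y|\le n\Sigma_n$,
\begin{equation}\label{eq:kick}
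\begin{aligned}
\Psi_{nj}(y)&=y+\sigma_n\operatorname{Re}\big(e^{i\vartheta_{nj}}F_{nj}(y,\rho_{nj})\big)+O\big(\epsilon_n\sigma_nm_n^{-1/2}\big),\\
F_{nj}(y,\rho)&=\exp\big(i\varphi_{nj}(\rho)+i\rho k_n\ip{\xi_{nj}}y\big)\,e_n+O(\epsilon_n).
\end{aligned}
\end{equation}
Here $F_{nj}$ and the real functions $\varphi_{nj}$ are deterministic and Borel, and all implied constants are uniform. Let $\Psi_n=\Psi_{nm_n}\circ\dots\circ\Psi_{n1}$. Then there are $n_0$ and $c>0$ such that, for every $N>n_0$, the following holds with probability at least $1/2$:
\[
\big|\Psi_{n_0}\circ\dots\circ\Psi_N(0)-\Psi_{n_0}\circ\dots\circ\Psi_{N-1}(0)\big|\ge c,
\]
and both orbits stay in $\{|y|\le n\Sigma_n\}$ throughout each stage $n$.
\end{lemma}

\begin{proof}
Put $d_n=n^{-M-2}$ and $\kappa_n=\ip{\xi_{n-1}}{e_n}$. Call a pair $(y,y')$ \emph{ready for stage $n$} if
\[
|y|,|y'|\le(n+1)\Sigma_{n+1}\qquad\text{and}\qquad|\ip{\xi_n}{y-y'}|\ge d_{n+1}\Sigma_{n+1}.
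\]
Fix such a pair, with $n$ large, and let $y_j,y_j'$ be its successive images under $\Psi_{n1},\dots,\Psi_{nm_n}$. We show that, with probability at least $1-Cn^{-2}$, these stay in the ball of radius $n\Sigma_n$ and the final pair is ready for stage $n-1$.

\textbf{Step 1.} Let $j_*$ be the first $j$ such that
\[
|y_j|\vee|y_j'|>n\Sigma_n\qquad\text{or}\qquad|\ip{\xi_n}{y_j-y_j'}|<\tfrac12d_{n+1}\Sigma_{n+1},
\]
with $j_*=\infty$ if there is none. For $j\le j_*$, the middle terms in the first line of \eqref{eq:kick} are martingale differences, because $\vartheta_{nj}$ is uniform. They have size $O(\sigma_n)$, and their products with $\xi_n$ have size $O(\epsilon_n\sigma_n)$. The remainders sum to $O(\epsilon_n\Sigma_n)$. Since $\Sigma_{n+1}/\Sigma_n$ converges to a limit in $(0,1)$, Doob's inequality gives
\[
\bP(j_*<\infty)\le Cn^{-2}+C\epsilon_n^2d_n^{-2}\le Cn^{-2}.
\]

\textbf{Step 2.} For $j\le j_*$, the number $z_j=k_n\ip{\xi_{nj}}{y_{j-1}-y'_{j-1}}$ satisfies
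\[
|z_j|\ge k_n\big(\tfrac12d_{n+1}\Sigma_{n+1}-Cn\epsilon_n\Sigma_n\big)\ge\epsilon_n^{-1}
\]
by \eqref{eq:scales}. Let $\Delta_j$ be the contribution of the middle terms to the $j$-th increment of $\sigma_n^{-1}\ip{\xi_{n-1}}{y_j-y_j'}$. It is bounded, has conditional mean zero, and
\[
\Delta_j=\kappa_n\big[\cos(\vartheta_{nj}+\varphi)-\cos(\vartheta_{nj}+\varphi-\rho_{nj}z_j)\big]+O(\epsilon_n),
\]
where $\varphi$ does not depend on $\vartheta_{nj}$. Averaging over $\vartheta_{nj}$ and then over $\rho_{nj}$, its conditional variance is
\[
\kappa_n^2\big(1-z_j^{-1}\sin z_j\big)+O(\epsilon_n)=\kappa_n^2+O(\epsilon_n).
\]
For $j>j_*$, set $\Delta_j=\sqrt2\kappa_n\cos\vartheta_{nj}$. Let $S=m_n^{-1/2}\sum_j\Delta_j$.

\textbf{Step 3.} Following Lindeberg's method, replace the $\Delta_j$ one at a time, starting from the last, by independent centered Gaussians of variance $\kappa_n^2$. Taylor's formula gives, for $f\in C_b^3(\bR)$ and a standard Gaussian $\mathsf g$,
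\[
|\bE f(S)-\bE f(\kappa_n\mathsf g)|\le C\big(\epsilon_n\|f''\|_\infty+m_n^{-1/2}\|f'''\|_\infty\big).
\]
Taking a bump function for $f$, the probability that $S$ lies in a given interval of length $4d_n$ is at most
\[
C\big(d_n|\kappa_n|^{-1}+\epsilon_nd_n^{-2}+m_n^{-1/2}d_n^{-3}\big)\le Cn^{-2}.
\]
Center this interval at $-\ip{\xi_{n-1}}{y-y'}/\Sigma_n$. If $S$ avoids it and $j_*=\infty$, then
\[
|\ip{\xi_{n-1}}{\Psi_n(y)-\Psi_n(y')}|\ge(2d_n-C\epsilon_n)\Sigma_n\ge d_n\Sigma_n .
\]
This proves the claim for one stage.

\textbf{Step 4.} Apply the same argument to the single orbit of $0$ in stage $N$, stopping only when it leaves the ball. The conditional variances are now $\kappa_N^2/2+O(\epsilon_N)$. Hence, with probability at least $1-CN^{-2}$, this orbit stays in the ball and $(\Psi_N(0),0)$ is ready for stage $N-1$. The stages are independent, so it remains to choose $n_0$ with $\sum_{n\ge n_0}Cn^{-2}\le1/2$.
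\end{proof}

\subsection{Proof of Theorem \ref{thm:exist}}\label{sec:pf1}

\begin{proof}
By \eqref{eq:crit} and Proposition \ref{prop:hjb}, there is $\beta\in(0,1]$ with $b\in\cS^\beta$ and $\nu=\theta(1-\beta)<1/2$. Let $u,u'$ be controls on the same space, with states $X,X'$ starting at $x$, such that $|u-b(X)|\le\eps$ and $|u'-b(X')|\le\eps$. Put $w=u-u'$ and $D=X-X'$. The process $D$ is bounded in $\cR$ on compact time intervals. Writing $\|\cdot\|$ for the norm of $L^2(\Omega;\cR)$, we claim that
\begin{equation}\label{eq:stability}
\sup_{t\le T}\|D_t\|\le C_T\,\eps\qquad(T>0).
\end{equation}

Apply Lemma \ref{lem:Pi} to $\ip bk$ for a countable dense set of unit vectors $k$. For each $s$ and a.e.\ $r\in(s,s+1)$, this gives
\begin{equation}\label{eq:cond}
\big|\bE[w_r\,|\,\cF_s]\big|\le C(r-s)^{-\nu}|D_s|_\cR+C\eps .
\end{equation}
We now use the dyadic argument of \cite{Le}. Fix $t_0<T\le t_0+1$ and let $\mathsf m=\sup_{[t_0,T]}\|D_s\|$. For $I=[s,t)\subseteq[t_0,T)$, set
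\[
\mathcal I(I)=\int_Ie^{(T-r)A}Bw_r\dd r,\qquad\mathcal J(I)=\bE[\mathcal I(I)\,|\,\cF_s].
\]
By \eqref{eq:cond} and the Cauchy--Schwarz inequality,
\[
\|\mathcal I(I)\|^2\le C|I|\int_I(T-r)^{-2\eta}\dd r,\qquad
\|\mathcal J(I)\|^2\le C|I|^{1-2\nu}(\mathsf m+\eps)^2\int_I(T-r)^{-2\eta}\dd r .
\]
Let $S_n=\sum_I\mathcal J(I)$, where $I$ runs over the partition of $[t_0,T)$ into $2^n$ equal intervals. The variables $\mathcal I(I)-\mathcal J(I)$ are orthogonal, so the first bound shows that $S_n\to\mathcal I([t_0,T))$. If $I_+$ denotes the right half of $I$, then
\[
S_{n+1}-S_n=\sum_I\big(\mathcal J(I_+)-\bE[\mathcal J(I_+)\,|\,\cF_{\inf I}]\big).
\]
These terms are again orthogonal, so $\|S_{n+1}-S_n\|\le C(2^{-n}(T-t_0))^{1/2-\nu}(\mathsf m+\eps)$. Summing over $n$ and adding the bound for $S_0$, we obtain
\[
\|D_T\|\le C\|D_{t_0}\|+C(T-t_0)^{1/2-\nu}(\mathsf m+\eps).
\]
On intervals of a small fixed length, the term $\mathsf m$ can be absorbed. Iterating from $D_0=0$ proves \eqref{eq:stability}.

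The case $\eps=0$ and Proposition \ref{prop:hjb} give uniqueness. For existence, apply \eqref{eq:stability} to the strong controls $u^\tau$ in \eqref{eq:delay}. Since $|w_t|\le2\eps+C|D_t|_\cR^\beta$, they form a Cauchy family in $L^2([0,T]\times\Omega;K)$ for every $T$ as $\tau\to0$. The limit $u$ is a strong control. As $\eta<1/2$, its state satisfies $\|X_t^\tau-X_t\|\to0$. Hence $u_t=b(X_t)$ a.e., and $u$ is optimal.
\end{proof}

\subsection{Proof of Theorem \ref{thm:non}}\label{sec:pf2}

\begin{proof}
We prescribe the value function and read off the cost from the HJB equation. Give $\cR$ the inner product of $H$. Let $\xi(t)$ be the orthogonal projection of $e^{tA^*}\psi$ onto $\cR$, and put
\[
\xi_n=\xi(1/n),\qquad e_n=-e^{-A/n}BB^*\phi .
\]
Hypothesis \ref{hyp:low}(ii) gives $B^*\psi=0$, so $\ip{\xi_n}{e_n}=0$. The number $\ip{\xi_{n-1}}{e_n}$ is the value of a nonzero analytic function at $1/(n(n-1))$. We can therefore fix $M$ such that $|\ip{\xi_{n-1}}{e_n}|\ge n^{-M}$ for large $n$. We use the scales belonging to this $M$ and set $\xi_{nj}=\xi(c_{nj})$.

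\textbf{Step 1: The cost.} Fix $\chi\in C_c^\infty(1/4,3/4)$ with $\int\chi=1$. With $\tau$ the clock variable, define
\begin{gather*}
\zeta_{nj}=g_n\phi_n+\rho_{nj}k_n\psi_n,\qquad\Phi_{nj}=\vartheta_{nj}+\ip{\zeta_{nj}}{e^{(c_{nj}-\tau)A}x},\\
v_{nj}=a_nh_n\,\chi\Big(\frac{c_{nj}-\tau}{h_n}\Big)\sin\Phi_{nj},\qquad v=\sum_{n\ge n_*}\sum_{j=1}^{m_n}v_{nj},
\end{gather*}
and extend these functions $v_{nj}$ by zero to $c\le0$. They have disjoint supports. On the support of $v_{nj}$, we have $s=c_{nj}-\tau\in[0,h_n]$, and Hypothesis \ref{hyp:low} yields
\begin{equation}\label{eq:zeta}
|G^*e^{sA^*}\zeta_{nj}|\le Ch_n^{\delta-1/2},\qquad B^*e^{sA^*}\zeta_{nj}=g_n\big(B^*\phi+O(h_n^\delta)\big).
\end{equation}
The phase is annihilated by $\partial_\tau+\ip{Ax}{\nabla}$. For the generator $\cA$ of the system with clock, we thus get
\[
\cA v_{nj}=-a_n\big(\chi'+\tfrac12h_n|G^*e^{sA^*}\zeta_{nj}|^2\chi\big)\sin\Phi_{nj},\qquad
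\nabla^Bv_{nj}=a_nh_n\chi\cos\Phi_{nj}\;B^*e^{sA^*}\zeta_{nj}.
\]
Since $h_ng_n\le1$, these two functions and $v_{nj}$ are bounded by $Ca_n$. They are Lipschitz along $\cR$ with constant $Ca_nk_n$. By \eqref{eq:scales},
\begin{equation}\label{eq:cost}
\ell_0=\lambda v-\sum_{n,j}\cA v_{nj}+\tfrac12|\nabla^Bv|^2
\end{equation}
is continuous and belongs to $\cS^\alpha$, for every choice of the parameters.

Take $n_*$ so large that always $|\nabla^Bv|\le1$. It\^o's formula gives $v_{nj}=T_\lambda(\lambda v_{nj}-\cA v_{nj})$. Summing, we find that $v$ is the mild solution for the cost \eqref{eq:cost}. Its feedback is $b=-\nabla^Bv$. The partial sums $b^N$ over $n\le N$ satisfy the assumptions of Lemma \ref{lem:stab}, which already gives an optimal control on some filtered space.

\textbf{Step 2: One kick.} Let $I=[c_{n,j-1},c_{nj}]$. On $I$, the processes $g_n\ip{\phi_n}{e^{(c_{nj}-t)A}Z_t}$ and $k_n\ip{\psi_n}{e^{(c_{nj}-t)A}Z_t}$ are continuous martingales with quadratic variation at most $Ch_n^{2\delta}$. By the exponential martingale inequality and the Borel--Cantelli lemma, almost surely their oscillations are at most $h_n^{\delta/2}$ for all large $n$ and all $j$. Fix such a path of $Z$. From now on, only the parameters are random.

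Put $y_t=e^{-tA}Y^N_t$. It vanishes before stage $N$ and is constant between stages. On $I$, for $n\le N$, it solves
\[
\dot y_t=-a_nh_n\,\chi\Big(\frac{c_{nj}-t}{h_n}\Big)\cos\Big(\vartheta_{nj}+\ip{\zeta_{nj}}{e^{(c_{nj}-t)A}Z_t+e^{c_{nj}A}y_t}\Big)\,e^{-tA}BB^*e^{(c_{nj}-t)A^*}\zeta_{nj}.
\]
Let $\Psi_{nj}$ be the flow of this equation across $I$, and let the initial value $y$ satisfy $|y|\le n\Sigma_n$. By \eqref{eq:zeta}, the quantity $\ip{\zeta_{nj}}{e^{c_{nj}A}y_t}$ changes by $O(\sigma_ng_n)$ on $I$. Replacing $y_t$ by $y$ inside the cosine therefore changes the integral over $I$ by $O(\sigma_n^2g_n)$. This is an admissible remainder by \eqref{eq:rem}.

The resulting integral has the form $\sigma_n\operatorname{Re}(e^{i\vartheta_{nj}}F_{nj}(y,\rho_{nj}))$. Because $g_n|y|\le h_n^\delta$, the argument of its cosine is
\[
\vartheta_{nj}+\varphi_{nj}(\rho_{nj})+\rho_{nj}k_n\ip{\xi_{nj}}y+O(h_n^{\delta/2}),\qquad\varphi_{nj}(\rho_{nj})=\ip{\zeta_{nj}}{Z_{c_{nj}}}.
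\]
Together with \eqref{eq:zeta} and $|t-1/n|\le\epsilon_n^3$, this proves \eqref{eq:kick}.

\textbf{Step 3: Conclusion.} Let $\bE'$ denote expectation over the parameters. By Lemma \ref{lem:cascade}, for almost every path of $Z$,
\begin{equation}\label{eq:liminf}
\liminf_{N\to\infty}\bE'\Big[1\wedge\sup_{t\le1}|Y^N_t-Y_t^{N-1}|\Big]>0 .
\end{equation}
If \eqref{eq:cauchy} held for every choice of the parameters, then dominated convergence, Fubini's theorem and Fatou's lemma would contradict \eqref{eq:liminf}. So it fails for some choice. For that choice, \eqref{eq:cl} has no solution adapted to $W$ by Lemma \ref{lem:stab}, and no strong control is optimal by Proposition \ref{prop:hjb}.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Controlled Stochastic Wave Equation}\label{sec:wave}

Following \cite[Section 5.1]{BF}, consider
\[
\partial_t^2y=\Delta y+u+\pi_d\dot W\quad\text{in }\mathcal O,\qquad y=0\quad\text{on }\partial\mathcal O,
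\]
on a bounded smooth domain, with $K=\Xi=L^2(\mathcal O)$. Here $\pi_d$ projects onto the first $d$ Dirichlet eigenfunctions, whose eigenvalues are $\omega_i^2$. We assume $2\le d\le\infty$, where $d=\infty$, i.e., space-time white noise, is allowed if $\mathcal O$ is an interval. Let $H=L^2\times H^{-1}$, let $\cR=H_0^1\times L^2$ be the energy space, and let $\cP$ project onto the first $d$ modes. The coefficients of $(y,\partial_ty)$ in these modes satisfy
\begin{equation}\label{eq:modes}
\dd q_i=p_i\dd t,\qquad\dd p_i=(-\omega_i^2q_i+u_i)\dd t+\dd W_i .
\end{equation}

\begin{theorem}\label{thm:wave}
Consider this system in the quadratic case, and let $\lambda>0$.
\begin{enumerate}[(i)]
\item If $1/3<\alpha\le1$ and $\ell_0\in\cS^\alpha$, there is a unique strong optimal control from every initial state.
\item If $0<\alpha<1/3$, there is a compactly supported $\bar\ell\in C^\alpha(\bR^4)$ such that, for $\ell_0=\bar\ell(q_1,p_1,q_2,p_2)$, no strong control is optimal from any initial state.
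\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of (i).} Let $y$ be the free wave with data $\cP h$. Let $f$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. Then $f(s/t)y(s)$ solves the wave equation with zero data and force
\[
\zeta(s)=t^{-2}f''(s/t)\,y(s)+2t^{-1}f'(s/t)\,\dot y(s).
\]
For $h\in\cR$, both $y$ and $\dot y$ are bounded in $L^2$ by $C|h|_\cR$. For $h=Bk$, we have in addition $|y(s)|\le s|k|$. Hence Hypothesis \ref{hyp:main} holds with $\gamma=1/2$, $\theta=3/2$ and $\eta=0$, as is well known \cite{MP}. Condition \eqref{eq:crit} becomes $\alpha>1/3$, and Theorem \ref{thm:exist} applies.

\smallskip\noindent
\textbf{Proof of (ii).} We work with the first two modes $x=(q_1,p_1,q_2,p_2)$ and use the scales of Section \ref{sec:main} with $M=3$. Thus $g_n=h_n^{-1/2+\delta}$, $k_n=h_n^{-3/2+2\delta}$ and $n\Sigma_n\le h_n^{3/2-3\delta}$. The coordinate $q_1$ takes the place of the clock.

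\textbf{Step 1: The cost.} Let $Q$ be the closed ball of radius $1/2$ around $(0,1,0,0)$. Let $\Theta\in C_c^\infty(\{p_1>1/4\})$ equal $1$ near $Q$. Define
\begin{gather*}
\psi_{nj}=q_2+(c_{nj}-q_1)\frac{p_2}{p_1},\qquad\Phi_{nj}=\vartheta_{nj}+g_np_2+\rho_{nj}k_n\psi_{nj},\\
v_{nj}=a_nh_n\,\Theta\,\chi\Big(\frac{c_{nj}-q_1}{h_n}\Big)\sin\Phi_{nj},\qquad v=\sum_{n\ge n_*}\sum_{j=1}^{m_n}v_{nj}.
\end{gather*}
On the support of $v_{nj}$, we have $|c_{nj}-q_1|\le h_n$. Since $k_nh_n=g_nh_n^\delta$, it follows that
\begin{equation}\label{eq:phase}
p\cdot\nabla_q\Phi_{nj}=0,\qquad\nabla_p\Phi_{nj}=g_n\big((0,1)+O(h_n^\delta)\big),\qquad\nabla_p^2\Phi_{nj}=O(g_n).
\end{equation}
Here $\cA=p\cdot\nabla_q-\sum_i\omega_i^2q_i\partial_{p_i}+\frac12\Delta_p$ and $g_n^2\le h_n^{-1}$. So $v_{nj}$, $\nabla_pv_{nj}$ and $\cA v_{nj}$ are $O(a_n)$. Since $k_n\ge h_n^{-1}$, their full gradients are $O(a_nk_n)$. The supports are disjoint, so by \eqref{eq:scales}, formula \eqref{eq:cost} defines a compactly supported $\bar\ell\in C^\alpha(\bR^4)$.

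As in Section \ref{sec:pf2}, for large $n_*$ the function $v$ is the mild solution. The optimal feedback $b=-\nabla_pv$ acts on the first two modes only. We define $b^N$ and $Y^N$ as before, for the four-dimensional system.

\textbf{Step 2: The free path.} Consider the initial points and noise paths for which $q_1(0)<0$ and, for some $T\le1$, the free process $Z$ stays in $Q$ on $[0,T]$ and has $q_1(T)>0$. They form a set of positive Lebesgue${}\otimes\bP$ measure: take $T$ small and $x$ near $(-T/4,1,0,0)$. Fix such a path $Z=(q_1,p_1,q_2,p_2)$ that is $(1-\delta)/2$-H\"older, as almost all are. Constants may now depend on this path.

The coordinate $q_1$ increases with speed in $[1/2,3/2]$. For large $n$, let $t_{nj}$ be the time at which it reaches $c_{nj}$, and let $t_n=t_{n0}$. The interval $I=[t_{n,j-1},t_{nj}]$ has length comparable to $h_n$. Stage $n$ lasts at most $2\epsilon_n^3$, so $Z$ varies by $O(\epsilon_n)$ during it. Define $\xi(t)$ by
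\[
\ip{\xi(t)}y=(e^{tA}y)_{q_2}-\frac{p_2(t)}{p_1(t)}(e^{tA}y)_{q_1},
\]
and put
\[
\xi_n=\xi(t_n),\qquad\xi_{nj}=\xi(t_{nj}),\qquad e_n=-\frac{1}{p_1(t_n)}\,e^{-t_nA}(0,0,0,1).
\]
Then $\xi_{nj}=\xi_n+O(\epsilon_n)$ and $\ip{\xi_n}{e_n}=0$. Since $t_{n-1}-t_n$ is comparable to $n^{-2}$, for large $n$ we have
\[
|\ip{\xi_{n-1}}{e_n}|=\frac{\sin(\omega_2(t_{n-1}-t_n))}{\omega_2\,p_1(t_n)}\ge n^{-3}.
\]

\textbf{Step 3: One kick.} Let $y_t=e^{-tA}Y^N_t$ and $n\le N$. Suppose that the value $y$ at the start of $I$ satisfies $|y|\le n\Sigma_n$. As long as $|Y_t^N|\le h_n/4$, only $v_{nj}$ acts on $I$, by the choice of the support of $\chi$. Moreover, $\Theta=1$ near the state. The drift is then $O(\sigma_n/h_n)$. As $n\Sigma_n+\sigma_n=o(h_n)$, the bound $|Y_t^N|\le h_n/4$ persists throughout $I$. This defines $\Psi_{nj}$ on the ball, and we extend it by the identity. For the same reason, $y_t$ is constant between stages $n$ and $n-1$ if it ends stage $n$ in the ball. It vanishes before stage $N$.

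Compare $X_t^N$ with $\widehat X_t=Z_t+e^{tA}y$ on $I$. By \eqref{eq:modes}, their velocities differ by $O(\sigma_n)$ and their positions by $O(\sigma_nh_n)$. The derivatives of the drift in $p$ and $q$ are $O(g_n\sigma_n/h_n)$ and $O(k_n\sigma_n/h_n)$, respectively. Evaluating the drift at $\widehat X_t$ therefore costs $O(\sigma_n^2g_n)$ in total. By \eqref{eq:rem}, the first line of \eqref{eq:kick} holds with
\[
F_{nj}=-\frac1{h_ng_n}\int_I\chi\Big(\frac{c_{nj}-\widehat q_1(t)}{h_n}\Big)\,e^{i(\Phi_{nj}(\widehat X_t)-\vartheta_{nj})}\,e^{-tA}B\,\nabla_p\Phi_{nj}(\widehat X_t)\dd t .
\]

For $t\in I$, the H\"older bound gives $g_n(p_2(t)-p_2(t_{nj}))=O(h_n^{\delta/2})$ and
\[
\psi_{nj}(Z_t)-q_2(t_{nj})=\int_t^{t_{nj}}\Big(p_1(s)\frac{p_2(t)}{p_1(t)}-p_2(s)\Big)\dd s=O\big(h_n^{(3-\delta)/2}\big).
\]
The function $\psi_{nj}$ has bounded second derivatives and $\nabla_p\psi_{nj}=O(h_n)$. Hence
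\[
\psi_{nj}(\widehat X_t)-\psi_{nj}(Z_t)=\ip{\xi_{nj}}y+O(h_n^{1/3}|y|).
\]
Using $k_n|y|\le h_n^{-\delta}$ and $g_n|y|\le h_n^\delta$, we conclude that
\[
\Phi_{nj}(\widehat X_t)=\Phi_{nj}(Z_{t_{nj}})+\rho_{nj}k_n\ip{\xi_{nj}}y+O(h_n^{\delta/2}).
\]
Finally, $|\widehat q_1-q_1|/h_n=O(h_n^{1/2-3\delta})$, and the change of variables from $t$ to $q_1$ gives
\[
\frac1{h_n}\int_I\chi\Big(\frac{c_{nj}-\widehat q_1(t)}{h_n}\Big)\dd t=\frac1{p_1(t_n)}+O(\epsilon_n).
\]
Together with \eqref{eq:phase}, this proves the second line of \eqref{eq:kick}. On the event provided by Lemma \ref{lem:cascade}, the orbits stay in the balls and hence describe the true solutions. Thus \eqref{eq:liminf} holds for our path.

\textbf{Step 4: All initial states.} Argue as in Step 3 of Section \ref{sec:pf2}, now also integrating over $x\in Q$. We obtain a choice of the parameters for which the Borel set $E\subseteq\bR^4$ of initial points where \eqref{eq:cauchy} fails has positive Lebesgue measure. By Lemma \ref{lem:stab}, the four-dimensional closed-loop equation has no solution adapted to $(W_1,W_2)$ starting in $E$.

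Suppose that the wave equation had a strong optimal control from some initial state. The first two modes $X$ of its state would solve this four-dimensional equation. By Girsanov's theorem, the law of $X_1$ is equivalent to the nondegenerate Gaussian law of $Z_1$, so $\bP(X_1\in E)>0$. Now freeze $W|_{[0,1]}$ and all $W_i$ with $i\ge3$. By Fubini's theorem, for almost all frozen values, $X_{1+\cdot}$ is a solution starting at $X_1$ and adapted to the increments of $(W_1,W_2)$ after time $1$. Hence $X_1\notin E$ almost surely, a contradiction.
\end{proof}

The cost in (ii) is bounded, uniformly continuous and liftable, as required in \cite{BF}. By Girsanov's theorem, an optimal control exists on a suitable filtered space. It is not a function of the driving noise.

\subsection{Systems with Prescribed Exponents}

Let $\cP=I$. Suppose that $A$ is bounded and annihilated by a monic polynomial of degree $D$. We use the classical estimate
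\begin{equation}\label{eq:seidman}
|\Lambda(t)A^iGz|\le Ct^{-i-1/2}|z|\qquad(0\le i<D,\ 0<t\le1),
\end{equation}
where $C$ depends only on the polynomial, cf.\ \cite{Se}. To see it, write $e^{-sA}=\sum_{l<D}f_l(s)A^l$ with $f_l(s)=(-s)^l/l!+O(s^D)$. As $t\to0$, the functions $t^{-l}f_l(t\,\cdot)$ converge in $L^2(0,1)$ to linearly independent monomials. For small $t$, there is thus $\pi\in L^2(0,t)$ with $\int_0^tf_l\pi=\mathbf 1_{l=i}$ and $\|\pi\|_{L^2}\le Ct^{-i-1/2}$. Take $\zeta=\pi z$. Larger $t$ follow by monotonicity.

\begin{corollary}\label{cor:fd}
Let $H$, $K$ and $\Xi$ be finite-dimensional and $\ran B\subseteq\ran G$. Put $\cR=\sum_{i\ge0}A^i\ran B$, and let $r\ge0$ be the least integer with $\cR\subseteq\sum_{i\le r}A^i\ran G$. Consider the quadratic case with a clock adjoined, and let $\lambda>0$ and $\alpha\in[0,1]$.
\begin{enumerate}[(i)]
\item If $\alpha>\frac{2r-1}{2r+1}$, every $\ell_0\in\cS^\alpha$ admits a strong optimal control from every initial state.
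\item If $\alpha<\frac{2r-1}{2r+1}$, this fails for some continuous $\ell_0\in\cS^\alpha$ and some initial state.
\end{enumerate}
In particular, strong optimal controls exist for all bounded Borel costs and initial states if and only if $A^i\ran B\subseteq\ran G$ for all $i\ge0$.
\end{corollary}

\begin{proof}
By \eqref{eq:seidman}, Hypothesis \ref{hyp:main} holds with $\gamma=1/2$ and $\theta=r+1/2$. This gives (i). For $r\ge1$, choose $\bar\psi$ orthogonal to $\sum_{i<r}A^i\ran G$ but not to $\cR$. Then $|G^*e^{sA^*}\bar\psi|+|B^*e^{sA^*}\bar\psi|\le Cs^r$ for $s\le1$. Since $\ran BB^*=\ran B$, there is $\bar\phi$ with $\ip{\bar\psi}{e^{sA}BB^*\bar\phi}\not\equiv0$. Hypothesis \ref{hyp:low} holds with $\phi_n=\bar\phi$ and $\psi_n=\bar\psi$, and Theorem \ref{thm:non} gives (ii).
\end{proof}

\begin{corollary}\label{cor:all}
For every $\gamma\in[1/2,1)$ and $\theta>\gamma$, there is a system with scalar control that satisfies Hypotheses \ref{hyp:main} and \ref{hyp:low}. For these exponents, condition \eqref{eq:crit} is therefore sharp up to the case of equality.
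\end{corollary}

\begin{proof}
Fix an integer $r\ge\theta-\gamma$ and put $q=r+1$, so that $q+1/2>\theta$. Let $\theta_0=\gamma$ and $\theta_i=\theta$ for $1\le i\le r$. For every $n\ge1$, consider the finite-dimensional block
\begin{align*}
\dd z_n^i&=(z_n^{i-1}+w_n^{i,q})\dd t+h_n^{\theta_i-1/2}\dd W_n^i,\qquad z_n^{-1}=u,\\
\dd w_n^{i,1}&=h_n^{\theta_i-1/2-q}\dd\widetilde W_n^i,\qquad\dd w_n^{i,l}=w_n^{i,l-1}\dd t\quad(2\le l\le q),
\end{align*}
where $0\le i\le r$. The Brownian motions are independent, except that for $\gamma=1/2$ all blocks share the same $W^0$. Let $H$ be the weighted $\ell^2$-sum of the blocks, with weights so small that $B$ is bounded and $G$ is Hilbert--Schmidt. All blocks have the same nilpotent drift matrix, so $A$ is bounded and nilpotent.

Let $\cR$ be spanned by the $r+1$ vectors $\sum_n\partial_{z_n^i}$. It is invariant under $A$, and $B=\sum_n\partial_{z_n^0}$. Within block $n$, the vector $\partial_{z_n^i}$ can be written both as $h_n^{1/2-\theta_i}Gz$ and as $h_n^{1/2+q-\theta_i}A^qG\tilde z$, with unit vectors $z,\tilde z$. By \eqref{eq:seidman}, the corresponding $\zeta$ can be chosen with norm at most
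\[
Ct^{-\theta_i}\min\big\{(t/h_n)^{\theta_i-1/2},\,(h_n/t)^{q+1/2-\theta_i}\big\}.
\]
For $\theta_i>1/2$, the squares sum over $n$ to at most $Ct^{-2\theta_i}$. For $\theta_0=1/2$, we have $\ran B\subseteq\ran G$ and \eqref{eq:seidman} applies directly. This proves Hypothesis \ref{hyp:main}.

Let $\phi_n$ and $\psi_n$ represent the coordinates $z_n^0$ and $z_n^r$. Their restrictions to $\cR$ do not depend on $n$. Over a time $s\le h_n$, the noises with index $i$ enter $z_n^{i'}$, $i'\ge i$, with coefficients $O(h_n^{\theta_i-1/2+i'-i})$. This gives Hypothesis \ref{hyp:low}(i). Part (ii) follows from $B^*\phi=1$ and $B^*e^{sA^*}\psi=s^r/r!$.
\end{proof}

\subsection{Stochastic Heat Equation with Boundary Control}

Consider $\partial_ty=\Delta y+\dot W$ on $(0,\pi)$ with space-time white noise. The outward normal derivatives at the two endpoints are given by the control $u\in U\subseteq\bR^2$.

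\begin{corollary}
Let $U$ and $\ell_1$ be as in Section \ref{sec:setup}. For every bounded Borel cost on $L^2(0,\pi)$, every $\lambda>0$ and every initial state in $L^2(0,\pi)$, this problem has a unique strong optimal control.
\end{corollary}

\begin{proof}
Take $H=H^1(0,\pi)^*$, $\cR=L^2(0,\pi)$ and $\cP=I$, and extend the cost by zero outside $\cR$. In the cosine basis, $\dd y_j=(-j^2y_j+\ip{B_j}u)\dd t+\dd W_j$ with bounded $B_j\in\bR^2$. Therefore
\[
|\Lambda(t)h|^2=\frac{h_0^2}t+\sum_{j\ge1}\frac{2j^2h_j^2}{e^{2j^2t}-1}\le\frac1t\sum_{j\ge0}e^{-j^2t}h_j^2,
\]
where $h_j$ are the coefficients of $h$. Since $\sum_je^{-j^2t}\le Ct^{-1/2}$ for $t\le1$, Hypothesis \ref{hyp:main} holds with $\gamma=3/4$, $\theta=1/2$ and $\eta=1/4$. As $\gamma+\theta<3/2$, Theorem \ref{thm:exist} applies with $\alpha=0$.
\end{proof}

\end{document}
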